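\documentclass[journal, a4paper, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{Example}{\textbf{Example}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nk}{\mathcal{N}_k}
\newcommand{\cC}{\mathcal{C}}
\title{A Short Proof of the Capacity of Bi-Regular Private Information Delivery over Fields Admitting MDS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information delivery (PID), $N$ servers hand one of $K$ messages to a user, who must not learn which one it is. Vaidya and Rajan determined the capacity of bi-regular PID with coded storage. Here each message consists of $L$ symbols of $\F_q$ and is available to $L$ servers, all servers have access to equally many messages, and each has room for $M=K/N$ messages. The capacity is $ML/K=L/N$ provided that an $[N,N-L]$ linear MDS code over $\F_q$ exists, as their scheme assumes and as is the case for $q\ge N$. We give a short proof of this theorem under the same assumption. Messages are viewed as cosets, so that correctness and privacy follow from one observation, without matrices or computation. The converse reduces to the injectivity of one map. We also show that the assumption on the field cannot simply be dropped: for a certain binary setup, no scheme attains rate $L/N$.
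\end{abstract}

\section{Introduction}
Private Information Delivery (PID) was formulated by Sun~\cite{Sun}. A group of $N$ servers holds $K$ messages and selects one of them for a user. The user should recover its contents and learn nothing about its index. If only the servers holding the selected message were to transmit, they would give the index away. Other servers must therefore transmit too. The \textit{rate}, which is the message size divided by the total transmission size, measures what this costs.

\subsection{PID with Uncoded and Coded Storage~\cite{Sun,VR}}
In~\cite{Sun}, each server keeps $M$ whole messages. For $N\ge\lceil K/M\rceil$, the best rate is shown there to lie between $1/\lceil K/M\rceil$ and $M/K$.

Vaidya and Rajan~\cite{VR} let each message be coded across a set of $L$ servers. Their main result \cite[Theorem~3]{VR} gives the capacity $ML/K$ for bi-regular setups with $M=K/N$. Their scheme is built from a generator matrix and a parity-check matrix of an $[N,N-L]$ maximum distance separable (MDS) code, so it requires the field to admit such a code.

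\subsection{Contributions}
We reprove this theorem for every bi-regular association and every field covered by the scheme of~\cite{VR}. Both directions come from holding fixed the servers that have no access to the selected message. The other $L$ servers must then be able to produce every value of the message, which gives the converse. If the values of the message are the cosets of an MDS code, they can do so with one symbol each, which gives the scheme. The whole proof is in Sections~\ref{general} and~\ref{bound}.

Separately, we show that if $L<N$ and every set of $L$ servers has a message of its own, then any scheme of rate $L/N$ yields a possibly nonlinear MDS code. This explains the assumption on the field and is not used in the capacity proof.

\subsection{A motivating example}
\begin{Example}
Take $K=N=3$, $L=2$ and $M=1$ over any finite field. As in~\cite{VR}, let $W_1,W_2,W_3$ be available to the servers $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ respectively. Regard a message $(w,w')$ as the triple $(w,w',0)$ up to adding the same constant to all three entries. We can choose the constant to make any one entry zero:
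\begin{align*}
C_1&=(W_{1,1},\ W_{1,2},\ 0),\\
C_2&=(0,\ W_{2,2}-W_{2,1},\ -W_{2,1}),\\
C_3&=(W_{3,1}-W_{3,2},\ 0,\ -W_{3,2}).
\end{align*}
Server $n$ keeps the $n^{th}$ entries, and the zero falls exactly where it has no access. To deliver $W_D$, each server adds a common uniform symbol $u$ to its entry of $C_D$ and sends the result. Whatever $D$ is, the user sees a uniform triple $(A_1,A_2,A_3)$, and $W_D=(A_1-A_3,A_2-A_3)$. The rate is $2/3$.
\end{Example}
For $q\ge N$, the general scheme is obtained by replacing constants with polynomials of degree less than $N-L$.

\subsubsection*{Notations}
We write $[N]=\{1,\dots,N\}$ and $A_S=(A_n)_{n\in S}$. Random variables are discrete, and logarithms are to base $q$.

\section{Problem Setup}
We use the model of~\cite{VR}. The messages $W_1,\dots,W_K$ are uniform on $\F_q^L$, where $1\le L\le N$. Message $W_k$ is \textit{associated} to a given set $\Nk\subseteq[N]$ of $L$ servers. The setup is $(K,N,M,L)$ \textit{bi-regular} if each server belongs to $\Nk$ for exactly $KL/N$ indices $k$. The storage $Z_n$ of server $n$ is a function of the messages associated to it, with
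\begin{equation}\label{storage}
H(Z_n)\le ML.
\end{equation}

Server $n$ also holds the component $U_n$ of a random vector $\mathbf U=(U_1,\dots,U_N)$, which does not count towards~\eqref{storage}. The selected index $D$ takes each value in $[K]$ with positive probability. The variables $W_1,\dots,W_K,\mathbf U,D$ are mutually independent.

Server $n$ sends an answer $A_n$, which is a function of $(Z_n,U_n,D)$. The vector $\mathbf A=(A_1,\dots,A_N)$ must satisfy two conditions:
\begin{align}
&\text{Correctness: $W_D$ is a function of $\mathbf A$;}\label{correctness}\\
&\text{Privacy: $\mathbf A$ is independent of $D$.}\label{privacy}
\end{align}
These are the conditions $H(W_D|\mathbf A)=0$ and $I(D;\mathbf A)=0$ of~\cite{VR}. With $T_n=H(A_n)$, the rate is
\[
R=\frac{L}{\sum_{n\in[N]}T_n},
\]
and the capacity $C_{CS}$ is the largest achievable rate.

\subsection*{Restriction on the Field}
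A set $\cC\subseteq\F_q^N$ is an $[N,N-L]$ \textit{MDS code} if
\begin{equation}\label{mds}
\begin{gathered}
\text{any values prescribed on any $N-L$ positions}\\
\text{are taken by exactly one word of $\cC$.}
\end{gathered}
\end{equation}
It is \textit{linear} if it is a subspace. For a subspace of dimension $N-L$, \eqref{mds} says that no nonzero word has $N-L$ zeros, which is the usual condition on the minimum distance.

A linear MDS code exists whenever $q\ge N$. Evaluate all polynomials of degree less than $N-L$ at $N$ distinct points~\cite{RS}. Then \eqref{mds} is Lagrange interpolation.

\section{Main Results}
The first theorem is \cite[Theorem~3]{VR}, with the assumption made in its proof written into the statement.

\begin{theorem}\label{capacity}
In a $(K,N,M,L)$ bi-regular PID setup with $M=K/N$, every scheme has $R\le L/N$. If an $[N,N-L]$ linear MDS code over $\F_q$ exists, in particular if $q\ge N$, then this rate is attained and
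\[
C_{CS}=\frac LN=\frac{ML}{K}.
\]
\end{theorem}

Section~\ref{scheme} gives the scheme and Section~\ref{converse} the upper bound. The case of equality in that bound shows that some assumption on the field is needed.

\begin{theorem}\label{field}
Let $L<N$, $K=\binom NL$ and $M=K/N$, and let the sets $\Nk$ be all the $L$-subsets of $[N]$. If some scheme has rate $L/N$, then a possibly nonlinear $[N,N-L]$ MDS code over $\F_q$ exists. In particular, no scheme for this setup has rate $L/N$ when $q=2$, $N=4$ and $L=2$.
\end{theorem}

\section{Comparison with Previous Work}
The closest proofs we know are those of~\cite{VR} and, for uncoded storage, of \cite[Sections~4.1 and~5.1]{Sun}. If cosets are labelled by their syndromes, our transmissions are exactly those of~\cite{VR}. The simplification lies in the proof.

\textit{Achievability.} The proof in~\cite{VR} uses a parity-check matrix $\mathbf H$, a generator matrix $\mathbf G$, and the inverses of two families of submatrices, $\mathbf H_{\Nk}$ and $\mathbf G_{[N]\setminus\Nk}$. It thus relies on the MDS property of both the code and its dual. Correctness is a block matrix computation. Privacy is a second computation, which solves for the message and the randomness in terms of the answers, followed by an entropy comparison. The proof in~\cite{Sun} likewise inverts submatrices for correctness and checks a separate rank condition for privacy.

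Here the encoding is a single application of~\eqref{mds}. The dual code, the inverses and both computations disappear. Correctness and privacy use only the fact that cosets partition $\F_q^N$ into parts of equal size, and the sets $\Nk$ play no role in either.

\textit{Converse.} In~\cite{VR}, one lemma treats the delivered message by the chain rule and data processing for mutual information. A second treats the other messages by arguing about what the user could infer. We replace both by counting the values of an injective map. The conditioning that we use already occurs in the mutual information proof of \cite[Lemma~1]{Sun}, and the final summation over messages is that of~\cite{Sun,VR}.

\textit{Origin of the tools.} Choosing the representative of a message to match prescribed positions goes back to coding for memories with defective cells~\cite{KT}. The servers outside $\Nk$ act as cells stuck at zero. Sending a random word of a coset is the coset coding of Ozarow and Wyner~\cite{OW}. For $L=1$ it gives the zero-sum masking of~\cite{Chaum,SunAnon}. The proof of Theorem~\ref{field} extends the analysis of optimal decoders in \cite[Section~7]{SunAnon}, where each message is held by one transmitter. The conclusion resembles the combinatorial characterization of optimal strong ramp schemes~\cite{JM}.

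\section{Achievable Scheme}\label{scheme}
We illustrate the encoding and then prove the achievability part of Theorem~\ref{capacity}.

\subsection{Example}
Let $N=4$, $L=2$ and $q=5$. Let $\cC$ consist of the values at $0,1,2,3$ of the lines $x\mapsto a+bx$. The message $(w,w')$ stands for the coset $(0,0,w,w')+\cC$. If it is associated to servers $1$ and $2$, subtract the line through the last two entries. This leaves
\[
(2w'-3w,\ w'-2w,\ 0,\ 0),
\]
whose first two entries are stored. For delivery, the servers add the values of a random line. The user subtracts the line through the first two answers and obtains $(0,0,w,w')$.

\subsection{General Description}\label{general}
Let $\cC$ be an $[N,N-L]$ linear MDS code. It has $q^{N-L}$ words, hence $q^L$ cosets in $\F_q^N$. Fix any public bijection between these cosets and the message values, and regard each $W_k$ as a uniformly random coset.

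The coset $W_k$ contains a word $C_k$ that is zero outside $\Nk$. Indeed, take a fixed word of the coset and, by~\eqref{mds}, subtract the codeword that agrees with it on those $N-L$ positions.

Server $n$ stores the entry $C_{k,n}$ for each $k$ with $n\in\Nk$. These are $KL/N=ML$ symbols, so~\eqref{storage} holds. It also knows $C_{k,n}$ for every other $k$, since that entry is zero. With $\mathbf U$ uniform on $\cC$, server $n$ sends $C_{D,n}+U_n$, so that
\[
\mathbf A=C_D+\mathbf U.
\]

\subsection*{Proof of Correctness and Privacy}
\begin{proof}
Given $D$ and the messages, $\mathbf A$ is a uniform word of the coset $W_D$. The user therefore decodes by taking the coset of $\mathbf A$, which proves~\eqref{correctness}. A uniform word of a uniform coset is uniform on $\F_q^N$. Hence $\mathbf A$ is uniform on $\F_q^N$ given any value of $D$. This proves~\eqref{privacy} and gives $T_n=1$ for all $n$, so $R=L/N$.
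\end{proof}

\textbf{Note}: Each server holds one random symbol and $H(\mathbf U)=N-L$, the same amounts as in~\cite{VR}.

\section{Proof of Optimality of Rate}\label{converse}
In this section $q$ is arbitrary, and the scheme is any scheme satisfying~\eqref{correctness} and~\eqref{privacy}.

\subsection{The Upper Bound}\label{bound}
\begin{lemma}\label{cut}
For every $k\in[K]$,
\begin{equation}\label{cuteq}
L\le H(A_{\Nk})\le\sum_{n\in\Nk}T_n.
\end{equation}
\end{lemma}
\begin{proof}
Condition on $D=k$ and on the values of $\mathbf U$ and of all messages other than $W_k$. Then $W_k$ is still uniform, and the answers from outside $\Nk$ are constant. By~\eqref{correctness}, the map $W_k\mapsto A_{\Nk}$ is injective, so each value $a$ of $A_{\Nk}$ has conditional probability at most $q^{-L}$. Averaging over $\mathbf U$ and the other messages, and using~\eqref{privacy}, we get
\[
\mathbb P\{A_{\Nk}=a\}=\mathbb P\{A_{\Nk}=a\mid D=k\}\le q^{-L}.
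\]
This gives the first inequality. The second is subadditivity of entropy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{capacity}]
Add~\eqref{cuteq} over $k\in[K]$. By bi-regularity,
\[
KL\le\frac{KL}{N}\sum_{n\in[N]}T_n,
\]
that is, $R\le L/N$. When a linear MDS code exists, the scheme of Section~\ref{general} attains this rate.
\end{proof}

\textbf{Remark:} The bound does not use~\eqref{storage}. For a fixed bi-regular association and under the same assumption on the field, the capacity is therefore $L/N$ for every $M\ge K/N$.

\subsection{The Case of Equality}
\begin{proof}[Proof of Theorem~\ref{field}]
The setup is bi-regular, so $R=L/N$ forces equality throughout~\eqref{cuteq} for every $L$-set $S=\Nk$. Since $L<N$, we can compare sets that differ in one server. This shows that all $T_n$ are equal, and hence equal to $1$.

Let $X_n$ be the support of $A_n$. Equality in subadditivity makes the answers $A_n$, $n\in S$, independent, so $A_S$ has support $X_S=\prod_{n\in S}X_n$. Each value of $A_S$ has probability at most $q^{-L}$, and $H(A_S)=L$. Thus $A_S$ is uniform on $X_S$ and $|X_S|=q^L$. Each $A_n$ is then uniform with entropy $1$, so $|X_n|=q$. Relabel every $X_n$ as $\F_q$.

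Call a word \textit{possible} if it lies in the support of $\mathbf A$. By~\eqref{privacy}, any possible word occurs with $D=k$, for some values of $\mathbf U$ and the messages. Keep all of these fixed except $W_k$. As $W_k$ varies, the answers outside $S$ stay fixed, while $A_S$ takes $q^L$ distinct values and so runs through $\F_q^L$. Consequently, the $q^L$ words that agree with a possible word outside $S$ are all possible, and exactly one of them decodes to each message value.

The sets $S$ cover $[N]$, so repeated changes of this kind show that every word of $\F_q^N$ is possible. It follows that the words decoding to one fixed message value satisfy~\eqref{mds}.

For $q=2$, $N=4$ and $L=2$, they would be four binary words of length $4$ at pairwise Hamming distance at least $3$. The balls of radius $1$ around them would be disjoint and contain $4\cdot5=20$ words in all, but $\F_2^4$ has only $16$.
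\end{proof}

\end{document}
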